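# Selecting a histogram from the histograms alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedures that select a histogram with a universal oracle inequality for the Hellinger loss compare two partitions by means of the counts on their common refinement. We ask what is lost when only the histograms themselves are available. For a Poisson process and an arbitrary pair of partitions, we determine the best factor in the oracle inequality, up to universal constants, and we give one selection rule which always attains it. Maximized over the reference measure, this factor is of the order of the length of the longest cycle in the intersection graph of the partitions. With $n$ expected points, its largest value is of order $\sqrt n$. Thus one of two histograms may have a normalized risk of order $n^{-1/2}$ while no estimator computed from both is consistent. For the regular partitions of $[0,1)^k$ with $D$ and $D+1$ divisions per side, the factor is bounded if $k=1$ and of order $k+\log D$ if $2\le k\le D$.

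## 1. Introduction

This paper deals with the information which is needed to choose between two histograms. Baraud and Birgé (2009) select among the histograms $\hat s_m$, built on various partitions $m$, by means of the statistics
$$H^2(\hat s_m,\hat s_{m\vee m'})-H^2(\hat s_{m'},\hat s_{m\vee m'}),$$
where $H$ is a Hellinger-type distance and $m\vee m'$ is the common refinement of $m$ and $m'$. They obtain an oracle inequality with no assumption on the function to be estimated. To compare two histograms, they therefore use a third one. Is it needed?

The two histograms form a sufficient statistic for the union of the two models, so one might expect that it is not. They may also be all that one has: statistical offices release counts for several zonings of a territory, while confidentiality rules out the counts on small intersections (Duke-Williams and Rees, 1998). Let us call the *price* of a pair of partitions the smallest factor in an oracle inequality satisfied by an estimator computed from the two histograms. We solve the following problems.

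**Problem 1: An arbitrary pair of partitions.** Find the price of a given pair, and a rule which attains it. We show that the price is, up to universal constants, a deterministic modulus $\omega(m,m')$. It is attained by a rule which solves two quadratic programs per pair and does not use the value of $\omega$.

**Problem 2: The least favourable pairs.** Find how large the price can be. Given which cells meet, the answer is the length of the longest cycle of overlapping cells. Given the expected number $n$ of points, it is $\sqrt n$, which is reached by two partitions of a circle into arcs.

**Problem 3: Regular partitions.** Find the price of choosing between $D$ and $D+1$ bins per axis on $[0,1)^k$. It is bounded on the line, and of order $k+\log D$ for $2\le k\le D$.

Most classical ways of choosing a partition only look at the histograms. This holds for penalized likelihood (Castellan, 2000; Birgé and Rozenholc, 2006), penalized least squares (Reynaud-Bouret, 2003), leave-one-out cross-validation (Rudemo, 1982) and Bayesian selection (Simensen, Christensen and Hjort, 2025). The method of Goldenshluger and Lepski (2011) compares two linear estimators by smoothing one with the operator of the other, and its analysis requires that these operators commute. On the other hand, the general procedures which are robust for the Hellinger distance go back to the data: see Birgé (2007), Baraud (2011), Baraud, Birgé and Sart (2017) and Compton and Li (2026).

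That the likelihood lacks this robustness is well known (Birgé, 2006). Our lower bounds are of another kind, since they apply to every function of the two histograms, whether it selects, aggregates or does anything else. We know of no earlier bound of this type. The idea of describing what can be recovered by a modulus is classical. Ours is a Hellinger analogue of the null space constant of Cohen, Dahmen and DeVore (2009); see also Donoho and Liu (1988). Our selection rule combines the tests of Baraud and Birgé with the minimization device of Goldenshluger and Lepski.

Section 2 describes the framework and the rule. Problems 2 and 3 are treated in Sections 3 and 4. Their statistical content comes from the two theorems of Section 5, which solve Problem 1. Section 6 contains the remaining proofs.

Throughout, $C$ and $c$ are positive universal constants whose values may vary. We write $|m|$ for the cardinality of $m$, use $\wedge$ and $\vee$ for minimum and maximum, denote by $x_+$ and $x_-$ the positive and negative parts of $x$, and set $0/0=0$.

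## 2. Presentation of the method

### 2.1. The statistical framework

Let $(\mathcal X,\lambda)$ be a finite measure space and $\mathcal L$ the cone of nonnegative integrable functions. Integrals are taken with respect to $\lambda$ unless otherwise indicated, and functions which agree a.e. are identified. We consider a Poisson process $N$ with unknown intensity $s\in\mathcal L$, and the loss
$$H^2(s,t)=\int(\sqrt s-\sqrt t)^2.$$

All partitions are finite and their cells have positive measure. Given a partition $m$, let $S_m$ be the set of elements of $\mathcal L$ which are constant on its cells, and $P_m$ the operator which averages a function over each cell. The histogram is
$$\hat s_m=\sum_{I\in m}\frac{N(I)}{\lambda(I)}\mathbf 1_I.$$

We freely use the standard inequalities
$$H^2(u+u_1,t+t_1)\le H^2(u,t)+H^2(u_1,t_1),\qquad H(P_mu,P_mt)\le H(u,t),\qquad H^2(u,t)\le\int|u-t|.$$
Lemma 2 of Baraud and Birgé (2009) states that
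$$H^2(s,P_ms)\le2\int(\sqrt s-P_m\sqrt s)^2=2H^2(s,S_m).\tag{1}$$
Since $\operatorname{Var}N(I)=\mathbb E N(I)$, we have $\mathbb E H^2(P_ms,\hat s_m)\le|m|$. Hence
$$\mathbb E H^2(s,\hat s_m)\le4R_m(s),\qquad\text{where}\quad R_m(s)=H^2(s,S_m)+|m|.\tag{2}$$

Given $m$ and $m'$, an estimator is *based on the histograms* if it is a possibly randomized function of $(\hat s_m,\hat s_{m'})$ with values in $\mathcal L$. For $0<n\le\infty$ we set
$$\Pi_n(m,m')=\inf_{\tilde s}\ \sup_{s:\ \int s\le n}\ \frac{\mathbb E_sH^2(s,\tilde s)}{R_m(s)\wedge R_{m'}(s)},$$
the infimum being over such estimators. The price of the pair is $\Pi=\Pi_\infty$. If $\tilde s$ could use the whole process, this quantity would be bounded by a universal constant (Birgé, 2007).

### 2.2. A modulus for pairs of partitions

The *atoms* are the sets $I\cap I'$ of positive measure, with $I\in m$ and $I'\in m'$. They form the partition $m\vee m'$. A *table* is a family of numbers indexed by the atoms. Its *margins* are its sums over the cells of $m$ and over those of $m'$. The two histograms thus amount to the margins of the table of counts.

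We write $u\sim u'$ when $u,u'\in S_{m\vee m'}$, $P_mu=P_mu'$ and $P_{m'}u=P_{m'}u'$. Let $\omega=\omega(m,m')$ be the smallest nonnegative number such that
$$H^2(u,u')\le\omega\left[H^2(u,S_m)+H^2(u',S_{m'})\right]\qquad\text{whenever }u\sim u'.$$
It is finite by Theorem 1 below. For $u\sim u'$, $t\in S_m$ and $t'\in S_{m'}$, we always use the notation
$$B=H^2(u,t)+H^2(u',t').$$
The triangle inequality gives
$$|H(u,u')-H(t,t')|\le\sqrt{2B},\qquad\text{hence}\qquad H^2(t,t')\le3(1+\omega)B.\tag{3}$$

### 2.3. The selection procedure

Let $\mathcal M$ be a finite or countable family of partitions, with weights $\Delta_m\ge0$ such that $\Sigma=\sum_me^{-\Delta_m}<\infty$. Let $V=V_{m,m'}$ be the linear span of $S_m\cup S_{m'}$ and $F=F_{m,m'}=\{f\in V:|f|\le1\}$. For $f\in V$, the integral $\int f\,dN$ is a function of the two histograms. The same is therefore true of
$$Q(m,m')=\sup_{f\in F}\left\{\int f\,dN-\int f\hat s_m-\int f^2\hat s_m\right\}.$$
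This is the value of a concave quadratic program in $|m|+|m'|$ variables. It replaces the unobserved quantity $H^2(\hat s_m,\hat s_{m\vee m'})$. We set
$$\operatorname{pen}(m)=78|m|+48\Delta_m,\qquad\operatorname{crit}(m)=\sup_{m'\in\mathcal M}\left[Q(m,m')-\operatorname{pen}(m')\right]+\operatorname{pen}(m).$$
Taking $m'=m$ shows that $\operatorname{crit}\ge0$. We let $\hat m$ be the first element of $\mathcal M$, in some fixed enumeration, with $\operatorname{crit}(\hat m)\le\inf_m\operatorname{crit}(m)+1$.

### 2.4. Risk bounds for the procedure

We shall prove in Section 5 that, for every pair of partitions,
$$\frac{\omega(m,m')}{384}\le\Pi(m,m')\le C\left[1+\omega(m,m')\right],\tag{4}$$
the upper bound being achieved by $\hat s_{\hat m}$. Our rule is thus optimal for each pair, up to a constant, and it remains to evaluate $\omega$.

The question depends on the loss. If $u\sim u'$, then $u-u'$ is orthogonal to $t-t'$, so that $\|u-u'\|_2\le\|u-t\|_2+\|u'-t'\|_2$. The $\mathbb L_2$ analogue of $\omega$ is therefore at most 2.

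## 3. The role of cycles

### 3.1. The intersection graph

Let $G$ be the bipartite graph whose vertices are the cells of $m$ and those of $m'$, the atom $I\cap I'$ being an edge between $I$ and $I'$. Let $\ell$ be the length of its longest cycle, with $\ell=0$ for a forest.

On a forest, a table with zero margins vanishes, as one sees by removing the leaves one at a time. Then $\omega=0$. This is the case in all five examples of Baraud and Birgé (2009). There, the cells of each partition correspond to disjoint subtrees of a common tree (a path, the tree of dyadic cubes, or a star), and a bipartite intersection graph of subtrees has no cycle.

The modulus is also bounded when $P_m$ and $P_{m'}$ commute. Put $e=H(u,t)+H(u',t')$. Since averaging contracts $H$, both $H(t,P_mt')$ and $H(t',P_{m'}t)$ are at most $e$. So is $H(P_{m'}t,P_mt')$, because $P_mt'=P_{m'}P_mt'$. Hence $H(u,u')\le4e$ and $\omega\le32$.

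### 3.2. An example: arcs on a circle

Let $\ell\ge4$ be even, $\mathcal X=[2^{-\ell},1)$ with Lebesgue measure, and $A_j=[2^{-j},2^{-j+1})$ for $1\le j\le\ell$. Consider
$$m=\{A_2\cup A_3,\ A_4\cup A_5,\ \dots,\ A_\ell\cup A_1\},\qquad m'=\{A_1\cup A_2,\ \dots,\ A_{\ell-1}\cup A_\ell\}.$$
Once the ends of $\mathcal X$ are identified, these are partitions into arcs, and $G$ is a cycle of length $\ell$.

Let $u\in S_{m\vee m'}$ give mass 2 to the even atoms and mass 1 to the odd ones, and let $u'$ do the opposite. Every cell gets mass 3, so $u\sim u'$. The function $u'$ belongs to $S_{m'}$, and $u$ becomes an element of $S_m$ when its value on $A_\ell$ is lowered to 2. Therefore
$$H^2(u,u')=(\sqrt2-1)^2\ell,\qquad H^2(u,S_m)<2,\qquad H^2(u',S_{m'})=0.\tag{5}$$

### 3.3. The least favourable pairs

This example is extremal in two senses.

**Theorem 1.** *For every pair of partitions, $\omega\le20\ell$. Conversely, whatever the graph $G$, the measures of the atoms can be chosen positive and such that $\omega\ge\ell/12$.*

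**Theorem 2.** *For every pair of partitions and every $n$, $\Pi_n\le C\sqrt n$. Conversely, for $n$ larger than a universal constant, one can choose $\ell$ in the example of Section 3.2 with the following property. For every estimator $\tilde s$ based on the histograms, there is an intensity $s$ with $\int s\le n$ such that*
$$\mathbb E_sH^2(s,\hat s_m)\wedge\mathbb E_sH^2(s,\hat s_{m'})\le4\left[R_m(s)\wedge R_{m'}(s)\right]\le C\sqrt n\qquad\text{and}\qquad\mathbb E_sH^2(s,\tilde s)\ge cn.$$

A risk of order $n$ is that of the estimator $\tilde s=0$. Yet this pair satisfies $|m\vee m'|=|m|+|m'|$, which is Assumption **H** of Baraud and Birgé with $\delta=1$. By their Theorem 3, their estimator has risk at most $C\sqrt n$ at the same intensities. Since $G$ has only one cycle, the count on a single atom would be enough to compute it.

*Remark.* Penalized likelihood does not achieve (4), even when $\omega=0$. Take $m=\{[0,1),[1,2),[2,3)\}$, $m'=\{[0,2+\varepsilon),[2+\varepsilon,3)\}$ and $s=nv$, where
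$$v=(1+\eta)\mathbf 1_{[0,1)}+(1-\eta)\mathbf 1_{[1,2)}+\mathbf 1_{[2,2+\varepsilon)},\qquad3\eta^2=\varepsilon\log(1/\varepsilon).$$
As $n\to\infty$, the quantity $n^{-1}\int\log(\hat s_m/\hat s_{m'})\,dN$ tends to a limit which is at most $2\eta^2-\varepsilon\log(1/\varepsilon)<0$. With penalties $o(n)$, the likelihood therefore selects $m'$ with probability tending to one. Since $H^2(v,S_m)\le\varepsilon$ and $H^2(v,S_{m'})\ge\eta^2/2$, it loses a factor at least $\log(1/\varepsilon)/6$ in the limit.

## 4. Regular partitions of the cube

### 4.1. A spectral bound

For cells of comparable sizes, Theorem 1 can be much improved. Clearly $\omega$ is the maximum of its values over the connected components of $G$, and it does not change when $\lambda$ is multiplied by a constant. We may therefore assume that $G$ is connected, $|m|\ge2$ and $\lambda(\mathcal X)=1$.

Draw a cell $I'\in m'$ according to $\lambda$, and then two cells $I,J\in m$ independently according to $\lambda(\cdot\mid I')$. For $\phi$ with value $\phi_I$ on each $I\in m$, put
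$$\mathcal D(\phi)=\int(\phi-P_{m'}\phi)^2=\tfrac12\mathbb E\left[(\phi_I-\phi_J)^2\right].$$
Two cells of $m$, possibly equal, are *neighbours* if they are adjacent in $G$ to a common cell of $m'$. We need three parameters:

- $\gamma$ is the largest number such that $\gamma\operatorname{Var}_\lambda(\phi)\le\mathcal D(\phi)$ for all such $\phi$;
- $\kappa$ is the largest value of $\mathbb P(J\ne I\mid I)$;
- $\beta$ is the largest ratio between the total measure of the neighbours of a cell and the measure of that cell.

**Theorem 3.** *We have $\omega\le C\log(2+\beta\kappa/\gamma)$.*

### 4.2. Choosing the number of bins

Let $m_D$ be the partition of $[0,1)^k$, with Lebesgue measure, into $D^k$ equal cubes.

**Theorem 4.** *i) Let $D<D'$ and $q=D/\gcd(D,D')$. Then $\omega(m_D,m_{D'})=0$ if $k=1$ or $q=1$. In all cases,*
$$\omega(m_D,m_{D'})\le C(k+\log q).$$

*ii) If $k\ge2$ and $D\ge2$, then*
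$$1+\omega(m_D,m_{D+1})\ge c\left[(k\wedge D)+\log D\right].$$

*iii) If $k=2$, $D\ge C$ and $n\ge CD^{10}$, then $\Pi_n(m_D,m_{D+1})\ge c\log D$.*

Together with (4), this gives
$$c(k+\log D)\le1+\Pi(m_D,m_{D+1})\le C(k+\log D)\qquad\text{for }2\le k\le D.$$
On the square, regular partitions satisfy Assumption **H** with $\delta=2$, so the procedure of Baraud and Birgé only loses a constant. By iii), with $D$ of order $n^{1/10}$, every estimator based on the two histograms loses a factor of order $\log n$.

We do not know whether $\log q$ is a lower bound for all pairs $(D,D')$. Note also that our lower bounds concern pairs. A larger family provides more histograms, and these may reveal part of the missing table.

## 5. A unifying result

The two theorems of this section yield the two sides of (4).

### 5.1. The upper bound

**Theorem 5.** *Let $\omega_m=\sup_{m'\in\mathcal M}\omega(m,m')$. For every $s\in\mathcal L$, the rule of Section 2.3 satisfies*
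$$\mathbb E H^2(s,\hat s_{\hat m})\le C\inf_{m\in\mathcal M}(1+\omega_m)\left[H^2(s,S_m)+|m|+\Delta_m+\Sigma\right].$$

No assumption is made on the size of $m\vee m'$. For a pair, zero weights give the right-hand side of (4). The proof rests on two lemmas.

**Lemma 1.** *Let $X(f)=\int f\,dN-\int fs$ and $Z_{m,m'}=\sup_{f\in F}\{X(f)-\int f^2s\}$. For all $x\ge0$,*
$$\mathbb P\left[Z_{m,m'}>26(|m|+|m'|)+16x\right]\le e^{-x}.$$

*Proof.* Put $d=|m|+|m'|$ and $r=26d+16x$. Endow $V$ with the norm
$$\|f\|=\|f\|_\infty\vee\Big(r^{-1}\int f^2s\Big)^{1/2}.$$
If $\|f\|\le1$, then
$$\log\mathbb Ee^{X(f)/4}=\int\left(e^{f/4}-1-f/4\right)s\le r/16,$$
so that $\mathbb P[X(f)>r/2]\le e^{-r/16}$.

The unit ball contains a $1/2$-net with at most $5^d$ points, and the supremum of the linear form $X$ over the ball is at most twice its maximum over the net. Outside an event of probability at most $5^de^{-r/16}\le e^{-x}$, we thus have $X(f)\le r\|f\|$ on $V$. For $f\in F$, this is at most $r+\int f^2s$. ∎

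**Lemma 2.** *We have $H^2(\hat s_m,\hat s_{m'})\le12\left[1+\omega(m,m')\right]\left[Q(m,m')+Q(m',m)\right]$.*

*Proof.* Write $t=\hat s_m$, $t'=\hat s_{m'}$, $w=t+t'$ and $\theta=Q(m,m')+Q(m',m)$. Using $-f$ in the first supremum and $f$ in the second, we get
$$\int f(t-t')\le\theta+\int f^2w\qquad\text{for all }f\in F.$$
Let $W$ be the space of functions which are constant on the atoms. On $W$, consider the convex function equal to $\theta+\int f^2w$ if $|f|\le1$ and to $+\infty$ otherwise. It is finite near 0 and dominates on $V$ the linear form $f\mapsto\int f(t-t')$. By the Hahn–Banach theorem, there is a $g\in W$ such that
$$\int fg=\int f(t-t')\ \text{ for }f\in V,\qquad\int fg\le\theta+\int f^2w\ \text{ for }f\in W,\ |f|\le1.$$
The choice $f=g/[2(w\vee|g|)]$ gives $\int g^2/(w\vee|g|)\le4\theta$. Define
$$(u,u')=\begin{cases}\big(t(1-g/w),\ t'(1+g/w)\big)&\text{where }|g|\le w,\\ (t+g_-,\ t'+g_+)&\text{where }|g|>w.\end{cases}$$
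These functions are nonnegative and $u-u'=t-t'-g$ is orthogonal to $V$, so $u\sim u'$. In both cases,
$$(\sqrt u-\sqrt t)^2+(\sqrt{u'}-\sqrt{t'})^2\le\frac{g^2}{w\vee|g|}.$$
Hence $B\le4\theta$, and (3) concludes. ∎

*Proof of Theorem 5.* Fix $m$, and put $t=\hat s_m$ and $\delta=\sqrt s-\sqrt t$. Let $f\in F_{m,m'}$. The definition of $Z_{m,m'}$, applied to $f/3$, and the inequality $s\le2t+2\delta^2$ give
$$X(f)\le3Z_{m,m'}+\frac13\int f^2s\le3Z_{m,m'}+\frac23\int f^2t+\frac23\int\delta^2.$$
Besides, $f(s-t)=f\delta^2+2f\sqrt t\,\delta\le4\delta^2+f^2t/3$. Adding these bounds, we obtain
$$Q(m,m')\le3Z_{m,m'}+5H^2(s,\hat s_m).$$
Let
$$\xi=\sup_{m'\in\mathcal M}\left[\frac{Z_{m,m'}-26(|m|+|m'|)}{16}-\Delta_{m'}\right]_+.$$
Lemma 1 gives $\mathbb P(\xi>x)\le\Sigma e^{-x}$, so $\mathbb E\xi\le\Sigma$. By the choice of the penalty,
$$\operatorname{crit}(m)\le5H^2(s,\hat s_m)+2\operatorname{pen}(m)+48\xi.$$
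Finally,
$$Q(m,\hat m)+Q(\hat m,m)\le\operatorname{crit}(m)+\operatorname{crit}(\hat m)\le2\operatorname{crit}(m)+1,$$
so that, by Lemma 2,
$$H^2(s,\hat s_{\hat m})\le2H^2(s,\hat s_m)+24(1+\omega_m)\left[2\operatorname{crit}(m)+1\right].$$
It remains to take expectations and use (2). ∎

*Remark.* We only used the bound on the Laplace transform and the inequality $\operatorname{Var}N(I)\le\mathbb EN(I)$. Both hold when $N$ is the counting measure of an $n$-sample with density $s/n$, so Theorem 5 also covers density estimation. Our lower bounds are stated for Poisson processes only.

### 5.2. The lower bound

When $u\sim u'$, each histogram has the same law under $u$ and under $u'$. Their joint law is not the same, since $\operatorname{Cov}(N(I),N(I'))=\int_{I\cap I'}s$. We shall hide this information by making $s$ slightly random.

**Theorem 6.** *Let $u\sim u'$ be distinct probability densities, and let $b>0$ satisfy $H^2(u,S_m)+H^2(u',S_{m'})\le b$. Put $p=|m\vee m'|$ and $\varepsilon=b\wedge H^2(u,u')$. Then*
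$$\Pi_n(m,m')\ge\frac{H^2(u,u')}{384\,b}\qquad\text{for all }n\ge Cp^4\varepsilon^{-2}.$$

By homogeneity, this implies the left-hand side of (4). We use a standard form of Le Cam's argument.

**Lemma 3.** *Let $\pi,\pi'$ be two priors on $\mathcal L$ under which the laws of $(\hat s_m,\hat s_{m'})$ are within $1/2$ in total variation. Let $\Theta,\Theta'$ be sets at $H$-distance at least $d$ from each other, with $\pi(\Theta)\ge7/8$ and $\pi'(\Theta')\ge7/8$. Then every estimator based on the histograms has maximal risk at least $d^2/32$ over $\Theta\cup\Theta'$.*

*Proof.* Let $r$ be this maximal risk, and consider the test which decides $\pi$ when $H(\tilde s,\Theta)<d/2$. By Markov's inequality, each of its two error probabilities is at most $1/8+4r/d^2$. Their sum is at least $1/2$. ∎

*Proof of Theorem 6.* We may assume that $n$ is finite. Put $\nu=n/2$ and, for each atom $e$, $x_e=\nu\int_eu$ and $x'_e=\nu\int_eu'$.

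When the edges of $G$ are oriented from $m$ to $m'$, the tables with zero margins are the circulations. Any circulation can be turned into an integer one by rounding each coordinate up or down (Schrijver, 2003, Chapter 11). There is thus an integer table $z$ with zero margins and $|z_e-(x'_e-x_e)|<1$. Let $a_e=\lceil x_e\rceil$ and $a'_e=a_e+z_e$. These are nonnegative integers, within 2 of $x_e$ and $x'_e$ respectively.

Set $L=\lceil20p\sqrt\nu\rceil$. If $C$ is large enough, then
$$p(L+2)\le23p^2\sqrt\nu\le\nu\varepsilon/16.$$
Under $\pi$, let $s\in S_{m\vee m'}$ give mass $a_e+LU_e$ to the atom $e$, where the $U_e$ are independent and uniform on $[0,1]$. Define $\pi'$ in the same way from $a'$, and let $\Theta,\Theta'$ be the supports of these priors.

For $s\in\Theta$, we have $H^2(s,\nu u)\le\int|s-\nu u|\le\nu\varepsilon/16$. Since $\varepsilon\le2$, it follows that
$$\int s\le9\nu/8\le n,\qquad R_m(s)\le2\nu b+\nu\varepsilon/8+p\le3\nu b.$$
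The same holds on $\Theta'$, with $u'$ and $m'$ in place of $u$ and $m$. The distance between $\Theta$ and $\Theta'$ is at least $\sqrt\nu\,H(u,u')/2$.

Under $\pi$, the counts $N(e)$ are independent, and for every integer $j\ge0$,
$$\mathbb P[N(e)=j]=\frac1L\int_{a_e}^{a_e+L}\frac{y^j\exp(-y)}{j!}\,dy\le\frac1L.$$
The total variation distance between the law of $N(e)$ and the uniform law on $\{a_e,\dots,a_e+L-1\}$ is therefore the probability that $N(e)$ falls outside this set. By Chebyshev's inequality given $U_e$, with $\sigma^2=9\nu/8$, it is at most
$$2\int_0^\infty\left(1\wedge\frac{\sigma^2}{L^2y^2}\right)dy=\frac{4\sigma}L\le\frac1{4p}.$$
Under each prior, the law of the table of counts is thus within $1/4$ of the uniform law on a box. The two boxes differ by the translation $z$, which does not change the margins. Lemma 3 applies and gives $\Pi_n\ge\nu H^2(u,u')/(128\cdot3\nu b)$. ∎

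## 6. Proofs

### 6.1. Bounding the modulus by a test function

**Lemma 4.** *Let $u\sim u'$, $t\in S_m$, $t'\in S_{m'}$, $f\in V$ and $\Phi=\int f(t-t')$. If $|f|\le L$ and $\int f^2(t+t')\le3L\Phi$, then $\Phi\le14LB$.*

*Proof.* Since $\int f(u-u')=0$, we have $\Phi=\int f(t-u)+\int f(u'-t')$. Now
$$|u-t|\le(\sqrt u-\sqrt t)^2+2\sqrt t\,|\sqrt u-\sqrt t|,$$
and similarly for $u'$ and $t'$. The Cauchy–Schwarz inequality gives $\Phi\le LB+2\sqrt{3L\Phi B}$, whence $\Phi\le(2+\sqrt3)^2LB$. ∎

### 6.2. Proof of Theorem 1

We may assume that $\ell\ge4$. Let $u\sim u'$, $t\in S_m$ and $t'\in S_{m'}$. By continuity, it suffices to consider positive $t$ and $t'$. Their values define a function $\tau$ on the vertices of $G$. On each edge, put $x=|\log(t/t')|$ and $\psi=x\wedge1$.

Replace each edge by two opposite arcs. Give length $\ell\psi$ to the ascending arc, along which $\tau$ increases, and length $-\psi$ to the descending one. Both lengths are zero if $x=0$.

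We claim that every simple directed circuit has nonnegative length. Such a circuit has at most $\ell$ arcs. If one of its ascending arcs has $x\ge1$, that arc has length $\ell$ and outweighs all the descending ones. Otherwise, since the increments of $\log\tau$ along the circuit add up to zero,
$$\sum_{\rm asc}\psi=\sum_{\rm asc}x=\sum_{\rm desc}x\ge\sum_{\rm desc}\psi.$$
This proves the claim.

In the absence of negative circuits, there is a function $\varphi$ on the vertices whose increment along each arc is at most the length of that arc (Schrijver, 2003, Theorem 8.2). Let $f=\varphi(I)-\varphi(I')$ on $I\cap I'$. Then $f\in V$, $f$ has the sign of $t-t'$, and $\psi\le|f|\le\ell\psi$. Since
$$\frac{|t-t'|}{t+t'}=\tanh\frac x2\ge\frac\psi3\qquad\text{and}\qquad(\sqrt t-\sqrt{t'})^2=|t-t'|\tanh\frac x4\le\psi\,|t-t'|,$$
we have $f^2(t+t')\le3\ell f(t-t')$ and $H^2(t,t')\le\int f(t-t')$. Lemma 4 gives $H^2(t,t')\le14\ell B$. By (3), $H^2(u,u')\le(\sqrt{14\ell}+\sqrt2)^2B\le20\ell B$.

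For the converse, give the edges of a longest cycle the measures of Section 3.2, and all other edges the measure $\varepsilon$. Use the functions $u,u'$ of that section, extended by zero to the other atoms. As $\varepsilon\to0$, the contribution of these atoms to the distances from $S_m$ and $S_{m'}$ vanishes. By (5), for small $\varepsilon$ we get $\omega\ge(\sqrt2-1)^2\ell/2\ge\ell/12$. ∎

### 6.3. Proof of Theorem 2

Let $K=|m|\wedge|m'|$. Since $\ell\le2K$, Theorem 1 and (4) give $\Pi_n\le CK$. The estimator $\tilde s=0$ gives $\Pi_n\le n/K$. The upper bound follows.

For the lower bound, take $m,m',u,u'$ from Section 3.2. Let $\mu=C_0\ell$, where $C_0\ge100$ is an integer to be fixed. Under $\pi$, the intensity $s\in S_{m\vee m'}$ gives mass $2\mu$ to each even atom, and independent $\Gamma(\mu,1)$ masses to the odd atoms. Under $\pi'$, the parities are exchanged.

Add $\mu$ to the count of each atom whose mass is random. Under either prior, this adds $\mu$ to every margin. The modified count has the law of the time $Y$ of the $\mu$-th head in fair coin tossing:
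$$p(y)=\binom{y-1}{\mu-1}2^{-y},\qquad y\ge\mu.$$
The other counts have the Poisson law $p_0$ with mean $2\mu$. Let $\rho=\sum_y\sqrt{p(y)p_0(y)}$. The laws of the modified tables under $\pi$ and $\pi'$ have affinity $\rho^\ell$. The laws of the histograms are therefore within $\sqrt{1-\rho^{2\ell}}\le\sqrt{\ell(1-\rho^2)}$ in total variation.

To bound $\rho$ we use, as in Kontoyiannis, Harremoës and Johnson (2005), the Poincaré inequality for a Poisson variable $X$ (Klaassen, 1985):
$$\operatorname{Var}g(X)\le\mathbb E[X]\;\mathbb E\left[(g(X+1)-g(X))^2\right].$$
With $g=\sqrt{p/p_0}$ it reads
$$1-\rho^2\le\sum_{y\ge\mu}y\,p(y)\left(1-\sqrt{r(y)}\right)^2,\qquad r(y)=\frac{2\mu\,p(y-1)}{y\,p(y)}=1-\frac{(y-2\mu)^2-y}{y(y-1)}.$$
Now $(1-\sqrt r)^2\le(1-r)^2$, and $Y\ge\mu$ is a sum of $\mu$ independent geometric variables with mean 2. Hence, for a universal constant $C_1$,
$$1-\rho^2\le\frac{\mathbb E(Y-2\mu)^4+\mathbb EY^2}{\mu(\mu-1)^2}\le\frac{C_1}\mu.$$
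We fix $C_0\ge4C_1$, so that the total variation distance is at most $1/2$.

Let $\Theta=\{s:H^2(s,\mu u)\le4\ell\}$ and define $\Theta'$ likewise from $u'$. The mean of $H^2(s,\mu u)$ under $\pi$ is at most $\ell/2$, so $\pi(\Theta)\ge7/8$. Since $\mu\ge100\ell\ge400$, (5) shows that on $\Theta$
$$\int s\le\left(\sqrt{3\ell\mu/2}+2\sqrt\ell\right)^2\le2\ell\mu,\qquad R_m(s)\le4\mu+8\ell+\ell/2\le5\mu.$$
The same holds for $\pi'$, $\Theta'$ and $m'$. The distance between $\Theta$ and $\Theta'$ is at least
$$(\sqrt2-1)\sqrt{\ell\mu}-4\sqrt\ell\ge\sqrt{\ell\mu}/5.$$
By Lemma 3, the maximal risk over $\Theta\cup\Theta'$ is at least $\ell\mu/800$. We conclude by taking for $\ell$ the largest even integer with $2C_0\ell^2\le n$. ∎

### 6.4. Proof of Theorem 3

Write $P'=P_{m'}$. For $\phi\in S_m$ we have $(\phi_I-\phi_J)^2\le(\phi_I^2+\phi_J^2)\mathbf 1_{I\ne J}$, so
$$\mathcal D(\phi)\le\kappa\int\phi^2.\tag{6}$$
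Applied to the indicator of a cell of measure at most $1/2$, this gives $\gamma\le2\kappa$. With $z=2+\beta\kappa/\gamma$, we thus have $\beta\le2z$ and, since $\beta\ge1$, $\kappa/\gamma\le z$.

Let $u\sim u'$, $t\in S_m$ and $t'\in S_{m'}$, with $t$ positive, and put $\mathcal E=\mathcal D(\sqrt t)$. Since $P'u=P'u'$,
$$H(u',P't)\le2H(u',t')+H(u,t)\le\sqrt{5B}.\tag{7}$$
By (1), it follows that $H(u,u')\le\sqrt{2\mathcal E}+(1+\sqrt5)\sqrt B$. It is therefore enough to prove that $\mathcal E\le CB\log z$.

We first add a small function to $t$ so as to bound its ratios between neighbours. For this we borrow the iteration of Rubio de Francia (1984). Let $\tau=(\int\sqrt t)^2$ and $h=(\sqrt t-\sqrt\tau)^2$, so that $\int h\le\mathcal E/\gamma$. For $\phi\in S_m$, let $(M\phi)_I$ be the sum of the values of $\phi$ on the neighbours of $I$. Then $\int M\phi\le\beta\int\phi$, and $h^*=\sum_{j\ge0}(2\beta)^{-j}M^jh$ satisfies
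$$h\le h^*,\qquad\int h^*\le2\mathcal E/\gamma,\qquad h^*_J\le(Mh^*)_I\le2\beta h^*_I\quad\text{for neighbours }I,J.$$
Put $\eta=z^{-12}$, $v=\eta h^*$ and $\bar t=t+v$. From $t\le2(\tau+h)$ and $\tau\le2(t+h)$ we get
$$\eta(\tau+h^*)/3\le\bar t\le3(\tau+h^*).$$
Hence $\varphi=\log\bar t$ satisfies, for neighbours $I$ and $J$,
$$|\varphi_I-\varphi_J|\le\log(18\beta/\eta)\le L,\qquad\text{where }L=19\log z.$$

Let $f=\varphi-P'\varphi$. Then $f\in V$ and $|f|\le L$. Conditioning on $I'$, we find
$$\Phi:=\int f(\bar t-P'\bar t)=\tfrac12\mathbb E\left[(\varphi_I-\varphi_J)(\bar t_I-\bar t_J)\right],$$
$$\int f^2(\bar t+P'\bar t)=\int\bar t\left[f^2+P'(f^2)\right]=\tfrac12\mathbb E\left[(\bar t_I+\bar t_J)(\varphi_I-\varphi_J)^2\right].$$
Since $x\coth(x/2)\le x+2$ for $x>0$, the second quantity is at most $(L+2)\Phi\le3L\Phi$. Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, we also have $\Phi\ge4\mathcal D(\sqrt{\bar t})$.

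We apply Lemma 4 to $u+v\sim u'+v$, $\bar t$ and $P'\bar t$. With $\varepsilon=\kappa\int v$, inequalities (1), (6) and (7) give
$$H^2(u+v,\bar t)+H^2(u'+v,P'\bar t)\le6B+H^2(v,P'v)\le6B+2\varepsilon.$$
Therefore $4\mathcal D(\sqrt{\bar t})\le14L(6B+2\varepsilon)$. Moreover $0\le\sqrt{\bar t}-\sqrt t\le\sqrt v$, so $\mathcal D(\sqrt{\bar t}-\sqrt t)\le\varepsilon$ by (6). It follows that
$$\mathcal E\le2\mathcal D(\sqrt{\bar t})+2\varepsilon\le42LB+16L\varepsilon.$$
Finally $\varepsilon\le2z^{-11}\mathcal E$, and $32Lz^{-11}\le1/2$ because $z\ge2$. Hence $\mathcal E\le84LB$. ∎

### 6.5. Proof of Theorem 4

#### 6.5.1. The upper bound

If $k=1$ or $q=1$, the graph is a forest. Otherwise it splits into $\gcd(D,D')^k$ scaled copies of the graph of a coprime pair. We may thus assume that $D=q\ge2$ and that $D,D'$ are coprime.

First let $k=1$. For $0<i<D$, the point $i/D$ cuts a cell of $m_{D'}$ in proportions $a$ and $1-a$, which are nonzero multiples of $1/D$. The probability that $I$ and $J$ are respectively the $i$-th and $(i+1)$-th cells of $m_D$ is
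$$\frac{a(1-a)}{D'}\in\left[\frac1{2DD'},\frac1{4D'}\right].\tag{8}$$
Hence $\kappa\le D/(2D')$ and
$$\operatorname{Var}_\lambda(\phi)\le\frac D4\sum_i(\phi_{i+1}-\phi_i)^2\le\frac{D^2D'}2\,\mathcal D(\phi).$$

In dimension $k$, the transition operator from $I$ to $J$ is the $k$-th tensor power of the one-dimensional operator, which is self-adjoint and positive semidefinite. Its second eigenvalue is therefore unchanged, and $\gamma\ge2/(D^2D')$. Moreover $\kappa\le kD/(2D')$ and $\beta\le3^k$. Thus $\beta\kappa/\gamma\le3^kkD^3/4$, and Theorem 3 gives i).

#### 6.5.2. The logarithmic lower bound

The modulus is nondecreasing in $k$, since one can use functions which do not depend on the last variable. We therefore take $k=2$, and we may assume that $D$ is large.

Let $I_i$ and $I'_i$ be the successive intervals of length $1/D$ and $1/(D+1)$ in $[0,1)$, and $P,P'$ the corresponding averaging operators. Their intersection graph is the path $I'_1,I_1,I'_2,\dots,I_D,I'_{D+1}$, with
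$$\lambda(I'_i\cap I_i)=\frac{D+1-i}{D(D+1)},\qquad\lambda(I_i\cap I'_{i+1})=\frac i{D(D+1)}.\tag{9}$$
We shall move mass along the first column of the square and bring it back along the second.

*The vertical direction.* Let $L=2\lfloor\sqrt D/2\rfloor$ and $\mu=1/(LD)$. Number the vertices $v_j$ along the path with $v_0=I_{\lceil D/2\rceil}$. The edges between $v_{-2L}$ and $v_{2L}$ have measure in $[1/(4D),1/D]$.

Define $\tau$ on the vertices as follows. Let $\tau(v_0)=1$ and $\tau(v_j)=0$ for $|j|\ge L$. On the way from $v_0$ to $v_{\pm L}$, let $\tau$ decrease by $\mu_\pm/\lambda(e)$ along each edge $e$. This determines the constants $\mu_\pm$, which lie in $[\mu/4,\mu]$. Each decrement then lies in $[1/(4L),4/L]$.

Let $T$ and $T'$ be the functions on $[0,1)$ which take the values of $\tau$ on the $I_i$ and on the $I'_i$ respectively, and put $\sigma=T-T'$. The integral of $\sigma$ vanishes on every cell except $v_0$ and $v_{\pm L}$, where it equals $\mu_++\mu_-$ and $-\mu_\pm$. Since $L$ is even, these three cells are among the $I_i$. Therefore
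$$P'\sigma=0,\qquad\int|P\sigma|\le4\mu,\qquad\int\sigma^2=\mu_++\mu_-\le2\mu.$$
On the $j$-th edge from $v_{\pm L}$ towards $v_0$, both $T$ and $T'$ are at most $4j/L$, and the integral of $\sigma^2$ is at least $\mu/(16L)$. Hence
$$H^2(T,T')\ge\int\frac{\sigma^2}{4(T\vee T')}\ge2\sum_{j=1}^L\frac\mu{256j}\ge\frac{\mu\log L}{128}.\tag{10}$$

Define $U$ and $U'$ in the same way from the values $\left[1\wedge(2-|j|/L)_+\right]^2$ at $v_j$. Then $H^2(U,U')\le2\mu$. Since $U=1$ wherever $\sigma\ne0$, we also have $H^2(U+T,U+T')\le\int\sigma^2\le2\mu$. Each of $T,T',U,U'$ has integral at most $2L/D$.

*The horizontal direction.* For $i=1,2$, let $a_i$, $a'_i$ and $b_i$ be the uniform probability densities on $I_i$, $I'_i$ and $I_i\cap I'_i$. Let $b_0$ be the one on $I_1\cap I'_2$. Then $Pb_0=Pb_1$ and $P'b_0=P'b_2$. By (9), both $H^2(b_i,a_i)$ and $H^2(b_i,a'_i)$ are at most $4/D$ for $i=1,2$.

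*The two intensities.* Put $g=(b_0-b_2)\otimes P\sigma$, so that $\int|g|\le8\mu$, and
$$u=b_1\otimes T+b_2\otimes(U+T')+g_-,\qquad u'=b_1\otimes T'+b_2\otimes(U+T)+g_+.$$
Their difference is
$$u-u'=(b_1-b_2)\otimes\sigma-(b_0-b_2)\otimes P\sigma.$$
The two terms have the same image under $P\otimes P$, and each is annihilated by $P'\otimes P'$. Thus $u\sim u'$. Restricting to the strip which carries $b_1$ gives $H^2(u,u')\ge H^2(T,T')$.

We compare $u$ and $u'$ with
$$t=a_1\otimes T+a_2\otimes(U+T)\in S_{m_D},\qquad t'=a'_1\otimes T'+a'_2\otimes(U'+T')\in S_{m_{D+1}}.$$
For probability densities $a$ and $b$,
$$H^2(b\otimes\phi,a\otimes\psi)\le2H^2(b,a)\int\phi+2H^2(\phi,\psi).$$
Applying this term by term, we get $B\le C(L/D^2+\mu)\le C\mu$, because $L^2\le D$. With (10), this proves that $\omega\ge c\log D$.

Finally $\int u\le14L/D$, so $\mu/\int u\ge1/(14D)$. After normalizing $u$ and $u'$, Theorem 6 applies with $b=C\mu/\int u$, $\varepsilon\ge c/D$ and $p=4D^2$. This gives iii).

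#### 6.5.3. The effect of the dimension

By monotonicity, it remains to prove that $1+\omega\ge ck$ when $2\le k\le D$. Index the cubes of the two partitions as $I_{\mathbf i}$ and $I'_{\mathbf i}$. For $\mathbf i\in\{1,\dots,D\}^k$, let $\mathbf i^-$ have coordinates $(i_j-1)\vee1$. The cube $I'_{\mathbf i}$ meets both $I_{\mathbf i}$ and $I_{\mathbf i^-}$.

Let $K$ be the transition kernel from $I$ to $J$ of Section 4.1, and $\rho=2/D$. Consider the continuous-time Markov chain on $m_D$ which moves according to $K$ at rate 1, and from $\mathbf i$ to $\mathbf i^-$ at rate $\rho$. Its stationary law $\pi$ satisfies
$$\pi+\rho\pi=\pi K+\rho\pi^-,\tag{11}$$
where $\pi^-$ is the image of $\pi$ under $\mathbf i\mapsto\mathbf i^-$.

Let $t\in S_{m_D}$ have cell masses $\pi$, and let $t'=P_{m_{D+1}}t$, whose masses on the cells of $m_D$ are given by $\pi K$. For each $\mathbf i$, add the mass $\rho\pi(\mathbf i)$ to $t$ uniformly on $I_{\mathbf i}\cap I'_{\mathbf i}$, and to $t'$ uniformly on $I_{\mathbf i^-}\cap I'_{\mathbf i}$. The resulting functions $u$ and $u'$ have the same margins on $m_{D+1}$ by construction, and on $m_D$ by (11). Thus $u\sim u'$ and $B\le4/D$. By (3),
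$$H^2(t,t')\le12(1+\omega)/D.\tag{12}$$

We now bound $H^2(t,t')$ from below. By (8), each coordinate of the chain is a birth and death chain. It goes from $i$ to $i+1$ at rate
$$p_i=\frac{i(D-i)}{D(D+1)}\le\frac iD,$$
and from $i+1$ to $i$ at rate $p_i+\rho$. Its stationary law $(\pi_i)$ therefore satisfies $\pi_{i+1}\le\pi_i\,i/(i+2)$. Hence $\pi_i\le2\pi_1/[i(i+1)]$, which gives $\pi_1\ge1/2$ and $\pi_1-\pi_2\ge1/3$.

Consider $f_0=\mathbf 1_{I_1}-P'\mathbf 1_{I_1}$ on $[0,1)$. It equals $1-1/D$ on $I_1\cap I'_2$, equals $-1/D$ on $I_2\cap I'_2$, and vanishes elsewhere. Its mean is $p_1$ on $I_1$, $-p_1$ on $I_2$, and zero on every other interval of the two partitions. Its mean square is at most $1/D$ on each of these intervals.

Let $f(x)=\sum_{j=1}^kf_0(x_j)$. On every cube of either partition, the mean of $f^2$ is at most $k/D+(k/D)^2\le2k/D$. Since $p_1\ge1/(3D)$, the Cauchy–Schwarz inequality yields
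$$\left(\frac k{9D}\right)^2\le\left[kp_1(\pi_1-\pi_2)\right]^2=\left[\int f(t-t')\right]^2\le2H^2(t,t')\int f^2(t+t')\le\frac{8k}DH^2(t,t').$$
Thus $H^2(t,t')\ge k/(648D)$, and (12) gives $1+\omega\ge k/7776$. Together with Section 6.5.2, this proves ii). ∎

## References

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151**, 353–401.

BARAUD, Y. and BIRGÉ, L. (2009). Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields* **143**, 239–284. Statements are numbered as in arXiv:math/0608663.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425–517.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

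BIRGÉ, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* **55**, 32–64.

BIRGÉ, L. and ROZENHOLC, Y. (2006). How many bins should be put in a regular histogram. *ESAIM Probab. Stat.* **10**, 24–45.

CASTELLAN, G. (2000). Sélection d'histogrammes à l'aide d'un critère de type Akaike. *C. R. Acad. Sci. Paris* **330**, 729–732.

COHEN, A., DAHMEN, W. and DeVORE, R. (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* **22**, 211–231.

COMPTON, S. and LI, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

DONOHO, D.L. and LIU, R.C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16**, 552–586.

DUKE-WILLIAMS, O. and REES, P. (1998). Can Census Offices publish statistics for more than one small area geography? An analysis of the differencing problem in statistical disclosure. *Int. J. Geogr. Inf. Sci.* **12**, 579–605.

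GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

KLAASSEN, C.A.J. (1985). On an inequality of Chernoff. *Ann. Probab.* **13**, 966–974.

KONTOYIANNIS, I., HARREMOËS, P. and JOHNSON, O. (2005). Entropy and the law of small numbers. *IEEE Trans. Inform. Theory* **51**, 466–472.

REYNAUD-BOURET, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126**, 103–153.

RUBIO DE FRANCIA, J.L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.* **106**, 533–547.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65–78.

SCHRIJVER, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

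SIMENSEN, O.H., CHRISTENSEN, D. and HJORT, N.L. (2025). Random irregular histograms. arXiv:2505.22034.
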